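\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb,amsmath,amsthm,booktabs,times,natbib}

\newcommand\reals{\mathbb{R}}
\newcommand\expect{\operatorname*{\mathbb{E}}}
\newcommand\tv{\operatorname{TV}}
\newcommand\tr{\operatorname{tr}}
\newcommand\dist{\operatorname{dist}}
\newcommand\argmax{\operatorname*{argmax}}
\newcommand\normal{\mathcal{N}}
\newcommand\norm[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{A Square Law for Random Smoothing: Optimal Noise Can Beat\\ Gaussian Noise Under Every Linear Dimensionality Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare noise distributions for random smoothing by the $\ell_\infty$ radius at which they certify correct predictions. \citet{blum} proved that Gaussian noise has essentially the least possible magnitude, and proposed combining it with dimensionality reduction. We show that this combination can be polynomially suboptimal for every choice of random linear reduction. Consider tasks in $\reals^d$ with $K\le d$ classes that are separated by a quadratic classifier with margin $\alpha$. The optimal worst-case radius over \emph{all} noise distributions is $\tilde\Theta(\min\{\alpha,\sqrt\alpha K^{-1/4}\})$, and an explicit additive noise attains it. The optimum for Gaussian noise after a random linear map is $\tilde\Theta(\max\{\alpha K^{-1/2},\sqrt\alpha d^{-1/4}\})$. Using Gaussian noise can therefore turn a radius $\epsilon$ into $\epsilon^2$, for example $d^{-1/6}$ into $d^{-1/3}$. Conversely, on every task whose classes are Gaussians with comparable covariances, the loss is at most a square, up to logarithmic factors.
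\end{abstract}

\section{Introduction}

Random smoothing \citep{lecuyer,cohen} classifies many noisy copies of an input and takes a vote. If a small shift barely changes the law of the noise, then a vote with a clear winner cannot be overturned by a small perturbation. This certificate is valid whatever the base classifier is.

The method is costly against $\ell_\infty$ attacks. \citet{blum} showed that radius $\epsilon$ requires variance $\Omega(\epsilon^2d)$ in most of the $d$ pixels. Gaussian noise meets this bound. They inferred that Gaussian smoothing is close to the best possible smoothing method, and suggested reducing the dimension first, for instance by principal component analysis (PCA).

\medskip
\noindent\textbf{Open problems in the choice of noise.}
Variance is a proxy for the quantity of interest, which is how well one can classify after the noise is added. Two noises with the same variance in most pixels may preserve very different information. The question of \citet{cohen}, whether other noises give better certificates, thus remains in the following form.
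\begin{center}
\emph{On a given task, how much larger is the radius certified by the best noise\\ than the radius certified by Gaussian noise after the best linear dimensionality reduction?}
\end{center}
We answer it for tasks with quadratic decision boundaries and for Gaussian classes.

\medskip
\noindent\textbf{Preliminaries.}
We write $|\cdot|$, $\norm\cdot$ and $\norm\cdot_F$ for the Euclidean, operator and Frobenius norms. The letters $c,C$ denote positive absolute constants that may change between uses. Pixel values have order $1$.

\begin{definition}[schemes]
A \emph{scheme} is a random triple $(w,M,\eta)$, where $w$ lies in a standard Borel space, $M\in\reals^{d'\times d}$ is a function of $w$, and $\eta\in\reals^{d'}$. On input $x$, the base classifier receives $(w,Mx+\eta)$. The scheme is
\begin{itemize}
\item \emph{additive} if $M=I$ and $w$ is constant, and \emph{sign-symmetric} if in addition the law of $\eta$ is invariant under changing the sign of any coordinate;
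\item \emph{Gaussian} if $\eta\sim\normal(0,I)$ independently of $w$, and \emph{fixed Gaussian} if in addition $M$ is deterministic.
\end{itemize}
\end{definition}

Additive schemes are the model of \citet{blum}. Sign-symmetric schemes include i.i.d.\ symmetric noise and every density that depends only on an $\ell_p$ norm. Fixed Gaussian schemes include Gaussian noise of any nonsingular covariance, and Gaussian noise after PCA. General Gaussian schemes also allow random projections, random subsets of pixels and random noise levels, whose values the base classifier sees. A scheme may be designed with full knowledge of the task.

Let $\Psi(x)$ be the law of $(w,Mx+\eta)$. The \emph{sensitivity} $\tau(v)=\tv(\Psi(x),\Psi(x+v))$ does not depend on $x$. A possibly randomized base classifier $f$ has scores $G_y(x)=\Pr(f(w,Mx+\eta)=y)$. The smoothed classifier is $g(x)=\argmax_yG_y(x)$, and $\Delta(x)$ is the difference between the two largest scores. A scheme is \emph{$(\epsilon,\delta)$-robust} if, for every $f$ and $x$, $\Delta(x)>\delta$ implies $g(x+v)=g(x)$ for all $\norm v_\infty\le\epsilon$.

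\begin{lemma}[{\citealp[Lemmas 1.1 and A.1]{blum}}]\label{lem:tv}
If $\tau(v)\le\delta/2$ for all $\norm v_\infty\le\epsilon$, the scheme is $(\epsilon,\delta)$-robust. If it is $(\epsilon,\delta)$-robust, then $\tau(v)\le\delta$ for all $\norm v_\infty\le\epsilon$.
\end{lemma}

These statements were proved for additive schemes. Their proofs involve only the two laws $\Psi(x)$ and $\Psi(x+v)$, so they hold for all schemes.

\begin{definition}[certified accuracy]
A \emph{task} is a distribution of examples $(x,y)\in\reals^d\times[K]$. The \emph{certified accuracy} of a scheme at radius $\epsilon$ is the supremum of $\Pr(g(x)=y,\ \Delta(x)\ge\delta+0.1)$ over all base classifiers and all $\delta$ for which the scheme is $(\epsilon,\delta)$-robust.
\end{definition}

The slack $0.1$ leaves room to estimate the scores by sampling.

\begin{definition}[quadratic tasks]
A task is \emph{$(K,\alpha)$-quadratic} if there are functions
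\[
q_j(x)=\frac{x^\top A_jx+b_j^\top x}{d}+c_j,\qquad A_j=A_j^\top,\quad \norm{A_j}\le1,\quad |b_j|\le\sqrt d\qquad(j\in[K]),
\]
such that, with probability at least $0.99$, we have $|x|^2\le2d$ and $q_y(x)\ge q_j(x)+\alpha$ for all $j\ne y$. We call such examples \emph{good}.
\end{definition}

The classifier $\argmax_jq_j$ is robust at an $\ell_\infty$ radius of order $\alpha$ on good examples. The definition allows arbitrary distributions on $[-1,1]^d$. It covers classes, such as textures, that differ in their correlations and have the same mean.

\subsection{Our results}

\paragraph{A better noise.} Our first result gives a radius that does not depend on the dimension.

\begin{theorem}\label{thm:upper}
Let $2\le K\le d$ and $0<\alpha\le1$. Every $(K,\alpha)$-quadratic task has an additive scheme with certified accuracy at least $0.99$ at radius
\[
\epsilon=c\min\left\{\frac{\alpha}{\sqrt{\log K}},\ \frac{\sqrt\alpha}{K^{1/4}}\right\}.
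\]
\end{theorem}

Sampling the noise and running the base classifier each cost $K$ evaluations of a quadratic function. On all but $K$ pixels, the noise is i.i.d.\ Gaussian with variance $\Theta(\epsilon^2d)$, the least order allowed by \citet{blum}.

\paragraph{Matching hardness for every noise.} A single task shows that this radius is optimal and that Gaussian schemes fall short of it.

\begin{theorem}\label{thm:lower}
Let $2\le K\le d$ and $C\sqrt{(\log K)/d}\le\alpha\le c$. There is a $(K,\alpha)$-quadratic task, with equally likely classes $\normal(0,\Sigma_y)$ and $\frac12I\preceq\Sigma_y\preceq\frac32I$, on which the certified accuracy at any radius $\epsilon\in(0,1]$ is at most $C(1/K+E)$, where
\begin{enumerate}
\item[(a)] $E=\min\bigl\{\frac\alpha\epsilon,\frac{\alpha}{\epsilon^2\sqrt K}\bigr\}$ for every scheme;
\item[(b)] $E=\frac{\alpha}{\epsilon\sqrt K}+\frac{\alpha}{\epsilon^2\sqrt d}$ for every Gaussian scheme;
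\item[(c)] $E=\frac{\alpha}{\epsilon^2\sqrt d}$ for every fixed Gaussian scheme and every sign-symmetric scheme.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:gauss} gives schemes that match (b) and (c). Together these results yield Table~\ref{tab}. All three constructions certify the whole $\ell_2$ ball of radius $\epsilon\sqrt d$, while the hardness uses only the cube inside it. So the table, multiplied by $d^{1/p}$, holds for every $\ell_p$ norm with $p\ge2$, including $\ell_2$.

\begin{table}[t]
\centering
\caption{The largest $\ell_\infty$ radius at which every $(K,\alpha)$-quadratic task can be certified with accuracy $0.99$. Entries are exact up to a factor $O(\sqrt{\log K})$ for $C\le K\le d$ and $C\sqrt{(\log K)/d}\le\alpha\le c$.}\label{tab}
\medskip
\begin{tabular}{@{}lccc@{}}
\toprule
Schemes & Radius & $K=d^{1/2}$, $\alpha=c$ & $K=d^{1/3}$, $\alpha=d^{-1/6}$\\
\midrule
Fixed Gaussian & $\sqrt\alpha\,d^{-1/4}$ & $d^{-1/4}$ & $d^{-1/3}$\\
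Sign-symmetric & $\sqrt\alpha\,d^{-1/4}$ & $d^{-1/4}$ & $d^{-1/3}$\\
Gaussian & $\max\{\alpha K^{-1/2},\sqrt\alpha\,d^{-1/4}\}$ & $d^{-1/4}$ & $d^{-1/3}$\\
Additive, or all & $\min\{\alpha,\sqrt\alpha\,K^{-1/4}\}$ & $d^{-1/8}$ & $d^{-1/6}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The square law.} The Gaussian rate $\alpha K^{-1/2}$ is the square of the optimal rate $\sqrt\alpha K^{-1/4}$. For Gaussian classes with comparable covariances, no individual task has a larger gap. Here the \emph{error} of a base classifier is $1-\expect G_y(x)$.

\begin{theorem}[square law]\label{thm:square}
Let $\Sigma_0\succ0$ have diagonal entries at most $1$. Consider a task with $K$ classes $\normal(m_y,\Sigma_y)$, where $\frac12\Sigma_0\preceq\Sigma_y\preceq2\Sigma_0$ and the means and class probabilities are arbitrary. Let $0<\epsilon\le1$ and $0<\delta\le\frac14$. Suppose some scheme has $\tau(v)\le\delta$ for $\norm v_\infty\le\epsilon$ and has a base classifier with error $\beta$. Then some Gaussian scheme has $\tau(v)\le\delta$ for
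\[
\norm v_\infty\le\frac{c\,\delta^4\,\epsilon^2}{\log^6(2dK/\delta)}
\]
and has a base classifier with error at most $\beta+C\sqrt\delta$.
\end{theorem}

By Markov's inequality and Lemma~\ref{lem:tv}, this Gaussian scheme has certified accuracy at least $1-5(\beta+C\sqrt\delta)$ at the stated radius. On the task of Theorem~\ref{thm:lower} with $K=d^{1/2}$ and $\alpha=c$, our additive noise achieves $\beta\le0.03$ and any constant $\delta$ at a radius of order $d^{-1/8}$. Hence the exponent $2$ is optimal.

\subsection{Technical overview}

\noindent\textbf{Control variates.}
For Gaussian noise $\zeta$,
\[
(x+\zeta)^\top A(x+\zeta)=x^\top Ax+2x^\top A\zeta+\zeta^\top A\zeta .
\]
At the noise levels that $\ell_\infty$ robustness requires, the last term has by far the largest fluctuations. It does not depend on $x$, so the noise can carry a rounded copy of it, which the base classifier subtracts. These copies also help to detect a perturbation, at a cost proportional to $\sqrt K$ times the standard deviation of $\zeta$. The usual cost is inversely proportional to that standard deviation. Balancing the two gives $K^{-1/4}$.

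\medskip
\noindent\textbf{From a noise to a measure on directions.}
Write the density of an arbitrary noise as $\psi^2$. Robustness limits how much of $\psi$ lies at frequencies above $C/\epsilon$, and we remove that part to get $\phi$. Changing the covariance of the input by $A$ acts on the output through
\[
\tfrac12\tr(A\nabla^2\phi^2)=\phi\,\tr(A\nabla^2\phi)+\nabla\phi^\top A\nabla\phi .
\]
Both terms are bounded in terms of $u^\top Au$, where the direction $u$ is drawn from a measure that depends only on the noise. For $K$ random matrices, every direction has $\sum_j(u^\top A_ju)^2=O(1)$. This gives the hardness for all schemes.

\medskip
\noindent\textbf{From the measure to a projection.}
Sampling about $\epsilon^{-4}$ directions from the same measure gives a Gaussian scheme of radius about $\epsilon^2$. It locates the class within a cluster of similar classes. Inside a cluster, the original noise can see differences only on one subspace. We measure that subspace more accurately, generate a substitute input, and run the original scheme on it.

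\section{Related Works}

\noindent\textbf{Limits of random smoothing.}
\citet{blum} and \citet{kumar} bound the certified radius in terms of the magnitude of the noise. \citet{yang} rule out large radii for all schemes that must distinguish every pair of distant inputs, and they optimize the shape of the noise when the volumes of its level sets are fixed. \citet{gao} study the accuracy lost through smoothing. Our bounds concern the accuracy on a specified task, optimized over both the noise and the base classifier.

\medskip
\noindent\textbf{Other noises and projections.}
\citet{zhang} report empirical gains from non-Gaussian noise. \citet{awasthi} and \citet{pfrommer} apply Gaussian smoothing after a low-rank projection, and the former use Grothendieck-type bounds to pass from $\ell_2$ to $\ell_\infty$. These two methods are fixed Gaussian schemes. We know of no published polynomial separation from all Gaussian schemes. Input-dependent and adaptive smoothing \citep{sukenik,lyu} and nonlinear encoders lie outside our model.

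\medskip
\noindent\textbf{Related techniques.}
Control variates are a classical Monte Carlo device. Rounding with squared-cosine probabilities is in the spirit of \citet{kindler}. The passage from a nearly translation-invariant kernel to linear functionals, through Fourier analysis and a change of density, goes back to work of Nikishin and Maurey and to \citet{amm}. \citet{akr} use it to turn sketches of norms into linear sketches. The first step in the proof of Theorem~\ref{thm:square} is an argument of this kind. The question of linear versus general sketches is raised over $\mathbb F_2$ by \citet{kmy}, and \citet{hrs} analyze Gaussian sketches of many quadratic forms.

\section{Analysis of Main Results}

We use the bound $\tv(\normal(0,I),\normal(v,I))\le|v|/2$ throughout. We also use the Hanson--Wright inequality \citep[Theorem 6.2.1]{vershynin}: for $\gamma\sim\normal(0,I)$,
\[
\Pr(|\gamma^\top A\gamma-\tr A|>t)\le2\exp\bigl(-c\min\{t^2/\norm A_F^2,\ t/\norm A\}\bigr).
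\]

\subsection{Analysis of Theorem~\ref{thm:upper}}

We first need a rounding rule that is stable in the Euclidean norm. For real $t$, let $\operatorname{rd}(t)$ equal $\lfloor t\rfloor$ with probability $\cos^2(\frac\pi2(t-\lfloor t\rfloor))$, and $\lfloor t\rfloor+1$ otherwise. Round the coordinates of a vector independently.

\begin{lemma}\label{lem:round}
For $t,t'\in\reals^K$, we have $\tv(\operatorname{rd}(t),\operatorname{rd}(t'))\le\frac\pi2|t-t'|$.
\end{lemma}
\begin{proof}
For $K=1$, the square root of the probability mass function is a unit vector in $\ell_2(\mathbb Z)$. As $t$ increases it moves continuously along quarter circles at speed $\pi/2$. Inner products of such vectors multiply over independent coordinates, and $1-\prod_ja_j\le\sum_j(1-a_j)$ for $a_j\in[0,1]$. So the mass functions $p,p'$ of the two rounded vectors satisfy $\norm{\sqrt p-\sqrt{p'}}_2\le\frac\pi2|t-t'|$. By Cauchy--Schwarz, $\tv(p,p')\le\norm{\sqrt p-\sqrt{p'}}_2$.
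\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\rho=c_1\min\{\alpha/\sqrt{\log K},\sqrt\alpha K^{-1/4}\}$ for a small constant $c_1$. Draw
\[
\zeta\sim\normal(0,\rho^2d\,I),\qquad n_j=\operatorname{rd}\Bigl(\frac4\alpha\cdot\frac{\zeta^\top A_j\zeta}{d}\Bigr)\quad(j\in[K]).
\]
Suppose for now that the base classifier sees both $z=x+\zeta$ and $n$. It outputs $\argmax_j\,(q_j(z)-\frac\alpha4n_j)$.

\emph{Accuracy.} Let $(x,y)$ be good. Then
\[
q_j(z)-\frac\alpha4n_j-q_j(x)=\frac{(2A_jx+b_j)^\top\zeta}{d}+\Bigl(\frac{\zeta^\top A_j\zeta}{d}-\frac\alpha4n_j\Bigr).
\]
The second term has absolute value at most $\alpha/4$. The first is a centered Gaussian with standard deviation at most $(2\sqrt2+1)\rho\le4\rho$. Its absolute value is below $\alpha/4$ for all $j$, except with probability $2K\exp(-\alpha^2/(512\rho^2))\le0.01$. Outside that event the output is $y$.

\emph{Sensitivity.} Let $|v|\le\epsilon\sqrt d$ with $\epsilon\le\rho$, and compare the inputs $0$ and $v$. The two laws of $z$ are at distance at most $\epsilon/(2\rho)$. Given $z$, the numbers being rounded differ by $4D_j/\alpha$, where $D_j=(2z^\top A_jv-v^\top A_jv)/d$. For $z\sim\normal(0,\rho^2dI)$ we have $\expect D_j^2\le4\rho^2\epsilon^2+\epsilon^4\le5\rho^2\epsilon^2$. By Lemma~\ref{lem:round},
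\[
\tau(v)\le\frac{\epsilon}{2\rho}+\frac{2\pi}{\alpha}\sqrt{5K}\,\rho\epsilon\le\Bigl(\frac12+15c_1^2\Bigr)\frac\epsilon\rho\le\frac\epsilon\rho .
\]

\emph{Making the noise additive.} Set $\eta=\zeta+T\sum_{j\le K}n_je_j$, where $T=C\sqrt d$ and the $e_j$ are coordinate vectors. Then $x+\eta$ is a fixed function of $(z,n)$, so the sensitivity does not increase. For a good example, $|x_j|\le\sqrt{2d}$ and $\zeta_j$ has variance at most $d/\log K$. So with probability at least $0.99$, $|z_j|<T/2$ for all $j\le K$. In that case $n_j$ is the integer nearest to $(x+\eta)_j/T$, and the base classifier recovers $(z,n)$.

Thus $G_y(x)\ge0.98$ and $\Delta(x)\ge0.96$ on good examples. With $\epsilon=\rho/4$, the scheme is $(\epsilon,\frac12)$-robust by Lemma~\ref{lem:tv}.
\end{proof}

\subsection{Analysis of Theorem~\ref{thm:lower}}

\paragraph{The spectral measure of a scheme.}
By Lemma~\ref{lem:reg}, every scheme can be approximated by schemes in which $\eta$ has a density given $w$. We work with such a scheme and write the density as $\psi(w,z)^2$, with $\psi\ge0$. Integrals and $L^p$ norms are over both $w$ and $z$, so $\norm\psi_2=1$.

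Let $\hat\psi(w,\omega)$ be the unitary Fourier transform in $z$. Let $\mu$ be the law of $\xi=M^\top\omega\in\reals^d$ when $(w,\omega)$ has density $|\hat\psi|^2$. It is symmetric about the origin. By Plancherel's theorem and $\sqrt{ab}\ge\min\{a,b\}$,
\begin{equation}\label{eq:aff}
\int\cos(\xi^\top v)\,d\mu(\xi)=\int\psi(w,z)\,\psi(w,z-Mv)\ \ge\ 1-\tau(v).
\end{equation}

\begin{lemma}\label{lem:low}
If $\tau(v)\le\delta$ for all $\norm v_\infty\le\epsilon$, then $\mu(|\xi|^2>k_0)\le\delta+\frac1{120}$, where $k_0=3\cdot120^2/\epsilon^2$.
\end{lemma}
\begin{proof}
Average \eqref{eq:aff} over $v$ uniform in $[-\epsilon,\epsilon]^d$, and use $|\sin t/t|\le(1+t^2/3)^{-1/2}$. This gives
\[
1-\delta\le\int\prod_i\frac{\sin\epsilon\xi_i}{\epsilon\xi_i}\,d\mu\le\int\bigl(1+\epsilon^2|\xi|^2/3\bigr)^{-1/2}d\mu\le\mu(|\xi|^2\le k_0)+\tfrac1{120}.\qedhere
\]
\end{proof}

A \emph{$k$-filter} is an even measurable function $\lambda:\reals^d\to[0,1]$ that vanishes for $|\xi|^2>k$. It defines a real function $\phi$ by $\hat\phi=\sqrt{\lambda(\xi)}\,\hat\psi$, and
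\begin{equation}\label{eq:filter}
\norm\phi_2\le1,\qquad\norm{\psi-\phi}_2^2\le\int(1-\lambda)\,d\mu .
\end{equation}
Write $\nabla=M^\top\nabla_z$. All derivatives $\nabla^r\phi$ are in $L^2$. Define
\[
J=\int\lambda\,\xi\xi^\top d\mu=\int\nabla\phi\,\nabla\phi^\top,\qquad |h|_J=(h^\top Jh)^{1/2},
\]
so that $\tr J\le k$. Define a measure $\nu$ on the unit sphere of $\reals^d$ by
\[
\int F\,d\nu=\int\lambda\,|\xi|^2F\Bigl(\frac{\xi}{|\xi|}\Bigr)d\mu+\int|\nabla\phi|^2F\Bigl(\frac{\nabla\phi}{|\nabla\phi|}\Bigr).
\]
It has total mass at most $2k$, and $\int uu^\top d\nu=2J$. For symmetric $A$, put
\[
N(A)=\Bigl(k\int(u^\top Au)^2\,d\nu(u)\Bigr)^{1/2}.
\]
Finally, for any $\phi\in L^2$ and any law $P$ on $\reals^d$, let $\Phi(P)$ be the function $\expect_{x\sim P}\phi(w,z-Mx)^2$. When $\phi=\psi$, this is the density of the output of the scheme.

The next lemma is the main tool for both Theorems~\ref{thm:lower} and~\ref{thm:square}.

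\begin{lemma}\label{lem:key}
Let $\phi$ come from a $k$-filter. For any two Gaussian laws, possibly degenerate,
\[
\norm{\Phi(\normal(m,\Sigma))-\Phi(\normal(m',\Sigma'))}_1\le2|m-m'|_J+2N(\Sigma-\Sigma').
\]
\end{lemma}
\begin{proof}
Averaging over translations does not increase $L^1$ norms, so we may change the mean and the covariance separately. For a shift $h$, Cauchy--Schwarz and Plancherel give
\[
\norm{\phi(w,z-Mh)^2-\phi(w,z)^2}_1\le2\norm{\phi(w,z-Mh)-\phi(w,z)}_2\le2|h|_J .
\]

Now let the means be zero. Put $A=\Sigma-\Sigma'$, $\Sigma_t=\Sigma'+tA$, and
\[
H=\tfrac12\tr(A\nabla^2\phi^2)=\phi\,\tr(A\nabla^2\phi)+\nabla\phi^\top A\nabla\phi\in L^1 .
\]
We claim that
\[
\Phi(\normal(0,\Sigma))-\Phi(\normal(0,\Sigma'))=\int_0^1\expect_{x\sim\normal(0,\Sigma_t)}H(w,z-Mx)\,dt .
\]
Indeed, the Fourier transform of each side is $\widehat{\phi^2}$ times
\[
e^{-\xi^\top\Sigma\xi/2}-e^{-\xi^\top\Sigma'\xi/2}=-\tfrac12\int_0^1\xi^\top A\xi\;e^{-\xi^\top\Sigma_t\xi/2}\,dt .
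\]
So it suffices to show $\norm H_1\le2N(A)$. For the first term of $H$, since $|\xi|^2\le k$ wherever $\lambda\ne0$,
\[
\norm{\phi\,\tr(A\nabla^2\phi)}_1\le\Bigl(\int\lambda\,(\xi^\top A\xi)^2d\mu\Bigr)^{1/2}\le N(A).
\]
For the second term, write $u=\nabla\phi/|\nabla\phi|$. Then
\[
\int|\nabla\phi|^2\,|u^\top Au|\le(\tr J)^{1/2}\Bigl(\int|\nabla\phi|^2(u^\top Au)^2\Bigr)^{1/2}\le N(A).\qedhere
\]
\end{proof}

\paragraph{The hard task.}
Random sign matrices have the following properties, as we check in Appendix~\ref{app:mat}.

\begin{lemma}\label{lem:mat}
There is a constant $c_0\in(0,1]$ such that, for all large $d$ and all $K\le d$, there are symmetric matrices $A_1,\dots,A_K$ with zero diagonal and off-diagonal entries $\pm c_0/\sqrt d$ that satisfy:
\begin{enumerate}
\item[(i)] $\norm{A_y}\le1$, and $\tr A_y^2-\tr A_yA_j\ge c_0^2d/4$ for all $j\ne y$;
\item[(ii)] for all $1\le r\le d$ and all $U,V\in\reals^{r\times d}$ with $\norm U,\norm V\le1$,
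\[
\frac1K\sum_y\norm{UA_yV^\top}_F^2\le C\Bigl(\frac rK+\frac{r^2}d\Bigr).
\]
\end{enumerate}
\end{lemma}

The assumptions on $\alpha$ ensure that $d$ is large and that $\theta=8\alpha/c_0^2\le\frac12$. Let class $y$ be $P_y=\normal(0,I+\theta A_y)$, and let $P_0=\normal(0,I)$.

Take $q_j(x)=x^\top A_jx/d$. Under $P_y$, the mean of $q_y-q_j$ is at least $2\alpha$ by (i). By Hanson--Wright, every $q_j$ is within $\alpha/2$ of its mean and $|x|^2\le2d$, except with probability $2Ke^{-c\alpha^2d}+2e^{-cd}\le0.01$. So the task is $(K,\alpha)$-quadratic.

A scheme could reveal its input exactly with probability $\delta$. The next lemma separates this effect from the rest.

\begin{lemma}\label{lem:acc}
Let $\delta\le1$, and let $\phi$ be any real function with $\norm\phi_2\le1$ and $\norm{\psi-\phi}_2^2\le\delta+\frac1{60}$. For every set $S$ of examples,
\[
\expect[G_y(x)\mathbf 1_S]\le(\delta+0.05)\Pr(S)+61\Bigl(\frac1K+\mathcal E\Bigr),\quad\text{where }\ \mathcal E=\frac1K\sum_y\norm{\Phi(P_y)-\Phi(P_0)}_1 .
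\]
\end{lemma}
\begin{proof}
Let $f_y(w,z)$ be the probability that the base classifier outputs $y$. Pointwise, $\psi^2\le\frac{61}{60}(\psi-\phi)^2+61\phi^2$. Hence
\[
G_y(x)\le\delta+0.05+61\int f_y(w,z)\,\phi(w,z-Mx)^2 .
\]
The last integral is nonnegative, and its expectation is $\frac1K\sum_y\int f_y\Phi(P_y)$. This is at most $\frac1K\sum_y\int f_y\Phi(P_0)+\mathcal E\le\frac1K+\mathcal E$, because $\sum_yf_y=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix an $(\epsilon,\delta)$-robust scheme and a base classifier, and let $S$ be the set of examples with $g(x)=y$ and $\Delta(x)\ge\delta+0.1$. We may assume $\delta\le0.9$. On $S$ we have $G_y(x)\ge\delta+0.1$. By Lemma~\ref{lem:tv}, $\tau(v)\le\delta$ for $\norm v_\infty\le\epsilon$.

In each case we find a function $\phi$ as in Lemma~\ref{lem:acc} with $\mathcal E\le CE$. Then $0.05\Pr(S)\le61(1/K+CE)$, which is the theorem. If the scheme has no density, we apply Lemma~\ref{lem:acc} to the approximations of Lemma~\ref{lem:reg}, with the same set $S$, and take the limit.

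\emph{All schemes.} Let $k=k_0$ and let $\lambda$ be the indicator of $\{|\xi|^2\le k\}$. The resulting $\phi$ is admissible by Lemma~\ref{lem:low} and \eqref{eq:filter}. Lemma~\ref{lem:mat}(ii) with $r=1$ gives $\frac1K\sum_y(u^\top A_yu)^2\le C/K$ for all unit vectors $u$. Hence $\frac1K\sum_yN(A_y)^2\le Ck^2/K$, and Lemma~\ref{lem:key} gives
\[
\mathcal E\le\frac{C\theta k}{\sqrt K}\le\frac{C\alpha}{\epsilon^2\sqrt K}.
\]
For the other bound, couple $P_y$ and $P_0$ as $\Sigma_y^{1/2}\gamma$ and $\gamma$, where $\gamma\sim\normal(0,I)$. Since $\norm{\Sigma_y^{1/2}-I}\le\theta$, Lemma~\ref{lem:key} for point masses gives
\[
\norm{\Phi(P_y)-\Phi(P_0)}_1\le2\expect|(\Sigma_y^{1/2}-I)\gamma|_J\le2\theta\sqrt{\tr J}\le C\alpha/\epsilon .
\]

\emph{Sign-symmetric schemes.} Use the same filter. Now $\psi$, $\mu$ and $\phi$ are invariant under sign changes of coordinates, and so is $\nu$. Since $A_y$ has zero diagonal,
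\[
N(A_y)^2=2k\sum_{i\ne j}(A_y)_{ij}^2\int u_i^2u_j^2\,d\nu\le\frac{4k^2}d .
\]
Lemma~\ref{lem:key} gives $\mathcal E\le C\alpha/(\epsilon^2\sqrt d)$.

\emph{Gaussian schemes.} Here $\mu$ is the law of $M^\top\gamma/2$, with $\gamma$ standard normal and independent of $M$. Let $k=Ck_0$ for a large $C$. For any fixed $M$ with $\norm M_F^2>k$,
\[
\Pr(|M^\top\gamma|^2\le4k_0)\le e\expect e^{-|M^\top\gamma|^2/(4k_0)}=e\det\Bigl(I+\frac{MM^\top}{2k_0}\Bigr)^{-1/2}\le e\Bigl(1+\frac k{2k_0}\Bigr)^{-1/2}\le\frac1{120}.
\]
With Lemma~\ref{lem:low}, this gives $\Pr(\norm M_F^2>k)\le\delta+\frac1{60}$. So $\phi=\psi\,\mathbf 1\{\norm M_F^2\le k\}$ is admissible.

Fix $w$ and put $U=(I+MM^\top)^{-1/2}M$ and $\Lambda=U^\top U$. Then $\Lambda\preceq I$ and $\Lambda\preceq M^\top M$. After multiplication by $(I+MM^\top)^{-1/2}$, the outputs under $P_0$ and $P_y$ have laws $\normal(0,I)$ and $\normal(0,I+\theta UA_yU^\top)$. Since $t-\log(1+t)\le t^2$ for $|t|\le\frac12$, Pinsker's inequality bounds their $L^1$ distance by
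\begin{equation}\label{eq:gauss}
\theta\norm{UA_yU^\top}_F=\theta\bigl(\tr\Lambda A_y\Lambda A_y\bigr)^{1/2}.
\end{equation}
Suppose $\norm M_F^2\le k$, and let $r=\min\{\lceil k\rceil,d\}$. The eigenvalues of $\Lambda$ lie in $[0,1]$ and sum to at most $r$. So $\Lambda$ is a convex combination of orthogonal projections of rank at most $r$. For two such projections, $\tr\Pi A_y\Pi'A_y=\norm{\Pi A_y\Pi'}_F^2$. By bilinearity and Lemma~\ref{lem:mat}(ii),
\[
\frac1K\sum_y\tr\Lambda A_y\Lambda A_y\le C\Bigl(\frac rK+\frac{r^2}d\Bigr).
\]
Since $r\le C/\epsilon^2$, averaging \eqref{eq:gauss} over $y$ and $w$ proves (b).

\emph{Fixed Gaussian schemes.} Take $\phi=\psi$. The bound $\tau(v)\le0.9$ forces $|Mv|\le4$ for all $\norm v_\infty\le\epsilon$. The little Grothendieck theorem \citep[Section 5]{pisier} states that every matrix $M$ has a diagonal matrix $W\succeq M^\top M$ with $\tr W\le\frac\pi2\max_{\norm v_\infty\le1}|Mv|^2$. Here $\tr W\le8\pi/\epsilon^2$, and
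\[
\tr\Lambda A_y\Lambda A_y\le\tr WA_yWA_y=\sum_{i,j}W_{ii}W_{jj}(A_y)_{ij}^2\le\frac{C}{\epsilon^4d}.
\]
With \eqref{eq:gauss}, this completes (c).
\end{proof}

\subsection{Analysis of Theorem~\ref{thm:square}}

Let $B=\Sigma_0^{1/2}$ and change variables from $x$ to $B^{-1}x$. This maps schemes to schemes and Gaussian schemes to Gaussian schemes. Now $\frac12I\preceq\Sigma_y\preceq2I$, and the size of a perturbation $v$ is $\norm{Bv}_\infty$. By Lemma~\ref{lem:reg}, we may assume that the given scheme has a density, at the cost of adding $\delta$ to its error. Put
\[
\ell=\log(2dK/\delta),\qquad k=4\ell/\epsilon^2\ge1 .
\]

\paragraph{Choosing the filter.} We need to control $J$ on every perturbation, in addition to its trace.

\begin{lemma}\label{lem:minimax}
There is a $k$-filter with $\int(1-\lambda)\,d\mu\le8\delta$ and $v^\top Jv\le k\norm{Bv}_\infty^2$ for all $v$.
\end{lemma}
\begin{proof}
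Let $\mathcal C$ be the set of $\Gamma\succeq0$ for which $B\Gamma B^\top$ has diagonal entries at most $1$. It is compact and convex. It contains $I$, and it contains $vv^\top$ whenever $\norm{Bv}_\infty\le1$.

Fix $\Gamma\in\mathcal C$ and draw $v\sim\normal(0,2\Gamma/k)$. Then $\Pr(\norm{Bv}_\infty>\epsilon)\le2de^{-\ell}\le\delta$. Averaging \eqref{eq:aff} gives $\int e^{-\xi^\top\Gamma\xi/k}d\mu\ge1-2\delta$, and therefore $\mu(\xi^\top\Gamma\xi>k)\le4\delta$.

Let $\mathcal F$ be the set of $k$-filters with $\int(1-\lambda)\,d\mu\le8\delta$. It is convex and weak-$*$ compact in $L^\infty(\mu)$. For each $\Gamma\in\mathcal C$, the indicator of $\{|\xi|^2\le k,\ \xi^\top\Gamma\xi\le k\}$ lies in $\mathcal F$ and has $\int\lambda\,\xi^\top\Gamma\xi\,d\mu\le k$. This integral is bilinear and separately continuous on $\mathcal F\times\mathcal C$. By the minimax theorem, a single $\lambda\in\mathcal F$ satisfies the bound for all $\Gamma\in\mathcal C$. Now take $\Gamma=vv^\top$.
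\end{proof}

Fix this filter. By \eqref{eq:filter}, $\norm{\psi^2-\phi^2}_1\le2\sqrt{8\delta}\le6\sqrt\delta$. Write $\Psi(P)$ for the law of the output when the input has law $P$. Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:close}
\tv\bigl(\Psi(\normal(m,\Sigma)),\Psi(\normal(m',\Sigma'))\bigr)\le6\sqrt\delta+|m-m'|_J+N(\Sigma-\Sigma').
\end{equation}

\paragraph{A distance between classes.} For a large constant $C_1$, set
\[
D_0=C_1\ell^{3/2},\qquad D=4D_0\ell/\delta,\qquad R=D^2/\delta .
\]
Let $\Pi$ project onto the eigenvectors of $J$ with eigenvalue at least $1/(kR)$. Let $Q=I-\Pi$ and $L=kR\,QJQ$. Then $\Pi\preceq kRJ$, $L\preceq kRJ$ and $L\preceq I$. For a vector $h$ and a symmetric matrix $A$, define a seminorm by
\[
[h,A]^2=h^\top Lh+kR\int F_A(u)\,d\nu(u),\qquad F_A(u)=(u^\top QAQu)^2+|\Pi AQu|^2 .
\]
It has two properties:
\begin{equation}\label{eq:semi}
[h,A]^2\le|h|^2+2\norm A_F^2,\qquad |Qh|_J+N(A-\Pi A\Pi)\le\frac{3[h,A]}{\sqrt R}.
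\end{equation}
The first holds because $F_A(u)\le|AQu|^2$ and $kR\int|AQu|^2d\nu=2\tr ALA$. The second follows from $|Qh|_J^2\le h^\top Lh/R$, from $(u^\top(A-\Pi A\Pi)u)^2\le8F_A(u)$, and from Cauchy--Schwarz.

For two classes with $h=m_y-m_j$ and $A=\Sigma_y-\Sigma_j$, define the pseudometric
\[
\dist(y,j)^2=|\Pi h|^2+\norm{\Pi A\Pi}_F^2+[h,A]^2 .
\]

\paragraph{The Gaussian scheme.} Let $n=\lceil2kR\rceil$. Draw $u_1,\dots,u_n$ independently from $(kR/n)\nu$, with the remaining probability placed at $0$. Let $M_1$ consist of the blocks $\Pi$ and $L^{1/2}$ and the rows $(Qu_i)^\top$. Let $M_2=\sqrt R\,\Pi$. The new scheme outputs $M_1$, $M_1x+\eta_1$ and $M_2x+\eta_2$, where $\eta_1,\eta_2$ are independent standard normal vectors.

We have $\expect\sum_iQu_iu_i^\top Q=2L$. By Lemma~\ref{lem:minimax},
\[
\expect\bigl(|M_1v|^2+|M_2v|^2\bigr)=v^\top\bigl((R+1)\Pi+3L\bigr)v\le4kR^2\,v^\top Jv\le4k^2R^2\norm{Bv}_\infty^2 .
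\]
So the new scheme has sensitivity at most $kR\norm{Bv}_\infty$. This is at most $\delta$ up to radius $\delta/(kR)=c\delta^4\epsilon^2/\ell^6$, as the theorem requires. It remains to construct a base classifier.

\begin{lemma}\label{lem:coarse}
Let $\hat y$ be the maximum likelihood estimate of the label from $M_1$ and $M_1x+\eta_1$. For every class $y$, we have $\Pr(\dist(\hat y,y)\ge D_0)\le3\delta$.
\end{lemma}
\begin{proof}
The matrices $Qu_iu_i^\top Q$ are independent and lie between $0$ and $I$, and their sum has mean at most $2I$. By the matrix Chernoff bound \citep[Theorem 1.1]{tropp}, the sum has norm above $t\ge2e$ with probability at most $d(2e/t)^t$. So $\norm{M_1}^2\le C\ell$ with probability at least $1-\delta$.

For two classes with differences $h$ and $A$, keeping only some blocks of $M_1h$ and $M_1AM_1^\top$ gives
\[
X:=|M_1h|^2+\norm{M_1AM_1^\top}_F^2\ge|\Pi h|^2+h^\top Lh+\norm{\Pi A\Pi}_F^2+\sum_iF_A(u_i).
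\]
The terms $F_A(u_i)$ lie in $[0,\frac94]$, and their sum has mean $s=kR\int F_A\,d\nu$. The Chernoff bound gives $\Pr(\sum_iF_A(u_i)<s/2)\le e^{-s/18}$, which is at most $\delta/K^2$ when $s\ge36\ell$. So with probability at least $1-\delta$, all pairs of classes satisfy $X\ge\dist(y,j)^2/2-18\ell$.

Condition on a matrix $M_1$ with both properties. The output densities $p_y,p_j$ are Gaussian, and their average covariance $S$ satisfies $I\preceq S\preceq C\ell I$. With $Y=\frac12S^{-1/2}M_1AM_1^\top S^{-1/2}$, the Gaussian integral gives
\[
-\log\int\sqrt{p_yp_j}=\tfrac18|S^{-1/2}M_1h|^2-\tfrac14\log\det(I-Y^2)\ge\frac{cX}{\ell^2}.
\]
If $\dist(y,j)\ge D_0$ and $C_1$ is large, this is at least $\ell$. Then $\Pr(\hat y=j)\le\int\sqrt{p_yp_j}\le\delta/K$. Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
\emph{Clustering.} We use the standard ball-growing procedure on the classes of positive probability. Choose a most probable remaining class $a$. Let $B_i$ be the set of remaining classes within distance $2iD_0$ of $a$. Take the least $i\ge0$ with $\Pr(B_{i+1})\le(1+\delta)\Pr(B_i)$. Since $\Pr(B_i)\le K\Pr(a)$, we have $i\le\log K/\log(1+\delta)\le2\ell/\delta$. Make $B_i$ a cluster with center $a$, discard $B_{i+1}\setminus B_i$, and repeat on the classes outside $B_{i+1}$.

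The discarded classes have total probability at most $\delta$. Every cluster has radius at most $D$, and different clusters are more than $2D_0$ apart. By Lemma~\ref{lem:coarse}, with probability at least $1-4\delta$ the true class lies in a cluster and that cluster is the one nearest to $\hat y$. At a cost of $4\delta$ in the error, we may therefore analyze a classifier that is told the center $a$ of the cluster of $y$.

\emph{A substitute input.} The second block of the output gives $Z=\Pi x+\Pi\eta_2/\sqrt R$. The classifier draws $x'$ from the conditional law of $x$ given $Z$, computed as if the class were $a$. It then runs the original scheme and the original base classifier on $x'$.

Explicitly, $x'$ is $m_a+W(Z-\Pi m_a)$ plus an independent centered Gaussian, where
\[
W=\Sigma_a\Pi\,(\Pi\Sigma_a\Pi+\Pi/R)^{+}
\]
and $^+$ is the pseudoinverse. Since $\frac12I\preceq\Sigma_a\preceq2I$, we have
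\[
W=W\Pi,\qquad\norm W\le4,\qquad\norm{\Pi W}\le1,\qquad\norm{\Pi W-\Pi}\le2/R .
\]
If the class is $a$, then $x'\sim\normal(m_a,\Sigma_a)$. So if the class is $y$, with $h=m_y-m_a$ and $A=\Sigma_y-\Sigma_a$, then
\[
x'\sim\normal(m_y+h',\Sigma_y+A'),\qquad h'=Wh-h,\qquad A'=WAW^\top-A .
\]
From $\dist(y,a)\le D$ and the first part of \eqref{eq:semi},
\[
|\Pi h'|\le\frac{2D}R,\qquad\norm{\Pi A'\Pi}_F\le\frac{4D}R,\qquad[h',A']\le[Wh,WAW^\top]+[h,A]\le24D .
\]

\emph{Comparing the outputs.} Let $P'=\normal(m_y+\Pi h',\Sigma_y+\Pi A'\Pi)$. This law is well defined because $\Sigma_y\succeq\frac12I$ and $4D/R\le\frac14$. By Pinsker's inequality it is within $CD/R\le C\delta$ of $\normal(m_y,\Sigma_y)$ in total variation.

The law of $x'$ differs from $P'$ by $Qh'$ in its mean and by $A'-\Pi A'\Pi$ in its covariance. By \eqref{eq:close} and the second part of \eqref{eq:semi}, the outputs of the original scheme on these two laws are at distance at most $6\sqrt\delta+72D/\sqrt R=78\sqrt\delta$.

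So, given the class, running the original scheme on $x'$ in place of $x$ changes the law of the prediction by at most $C\sqrt\delta$. The total error is at most $\beta+C\sqrt\delta$.
\end{proof}

\section{Conclusions}

Gaussian noise nearly minimizes the variance needed for $\ell_\infty$ robustness, but it can be far from maximizing the radius at which correct predictions are certified. On quadratic tasks, a noise that carries its own quadratic statistics is optimal among all noises up to a factor $O(\sqrt{\log K})$. Gaussian noise after the best random linear map can be limited to the square of that radius. For Gaussian classes with comparable covariances, the square is also the largest possible loss.

Two questions remain. We do not know whether the square law holds for arbitrary data distributions, or whether the loss can be superpolynomial in $1/\epsilon$. Our noise is also built from the quadratic features of the task, and we have run no experiments. It would be useful to know whether features learned from natural images give a comparable gain.

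\appendix

\section{Reduction to Schemes with Densities}

\begin{lemma}\label{lem:reg}
For every scheme and base classifier, there are schemes and base classifiers indexed by $t>0$, with scores $G^t_y$, that have the following properties. The noise has a density given $w$. The sensitivity is at most that of the original scheme, and sign-symmetry is preserved. Finally, $\int G_y^t\,dP\to\int G_y\,dP$ as $t\to0$, for every absolutely continuous finite measure $P$ on $\reals^d$.
\end{lemma}
\begin{proof}
The component of $\eta$ orthogonal to the range of $M$ can be read from the output. Moving it into $w$ gives an equivalent scheme in which $\eta$ lies in the range of $M$. This step does nothing to an additive scheme.

Now add independent $\normal(0,t^2I)$ noise to $\eta$, and let the base classifier begin by projecting onto the range of $M$. This creates a density, does not increase the sensitivity, and preserves sign-symmetry. Given $w$, if $x$ has a density then $Mx+\eta$ has a density on the range of $M$. Its Gaussian smoothings converge to it in $L^1$. Dominated convergence in $w$ gives the last claim.
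\end{proof}

\section{Random Matrices for the Hard Task}\label{app:mat}

\begin{proof}[Proof of Lemma~\ref{lem:mat}]
Choose the signs above the diagonals independently and uniformly. A random symmetric sign matrix has norm at most $C\sqrt d$ with probability at least $1-4e^{-d}$ \citep[Corollary 4.4.8]{vershynin}. This fixes $c_0$. We have $\tr A_y^2=c_0^2(d-1)$. For $j\ne y$, Hoeffding's inequality gives $\tr A_yA_j\le c_0^2(d-1)/2$ except with probability $e^{-d(d-1)/16}$. So (i) holds with probability at least $0.9$ for large $d$.

For (ii), fix $r,U,V$ and let $F(U,V)=(\sum_y\norm{UA_yV^\top}_F^2)^{1/2}$. Then $F=|Ts|$, where $s$ is the vector of all signs and $T$ is a linear map with
\[
\norm T^2\le\frac2d,\qquad\norm T_F^2\le\frac{2K}d\norm U_F^2\norm V_F^2\le\frac{2Kr^2}d .
\]
Random signs satisfy $\Pr(|Ts|>\norm T_F+t)\le2\exp(-ct^2/\norm T^2)$ \citep[Theorem 6.3.2]{vershynin}. With $t=C\sqrt r$, this probability is at most $e^{-10rd}$.

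The unit ball of the operator norm on $\reals^{r\times d}$ has a $\frac14$-net of size at most $9^{rd}$. Since $F$ is the norm of a bilinear map, its supremum is at most twice its maximum over pairs of net points. We take a union bound over these pairs and over $r$. With probability at least $0.9$, it gives $F(U,V)^2\le C(r+Kr^2/d)$ for all $r,U,V$.
\end{proof}

\section{Matching Bounds for Gaussian Schemes}\label{app:gauss}

\begin{lemma}
Let $2\le K\le d$, $\sqrt{(\log K)/d}\le\alpha\le1$ and $s=\alpha/\sqrt{\log K}$. On every $(K,\alpha)$-quadratic task, certified accuracy $0.99$ is attained by isotropic Gaussian noise at radius $c\sqrt s\,d^{-1/4}$, and by a Gaussian scheme at radius $cs/\sqrt K$.
\end{lemma}
\begin{proof}
For the first claim, let $\zeta\sim\normal(0,\rho^2dI)$ with $\rho=c_1\sqrt s\,d^{-1/4}\le c_1s$. Estimate $q_j(x)$ by $q_j(x+\zeta)-\rho^2\tr A_j$. The term linear in $\zeta$ is bounded as in the proof of Theorem~\ref{thm:upper}. By Hanson--Wright, with probability at least $0.99$ all the centered quadratic terms are at most $C\rho^2\sqrt{d\log K}\le\alpha/4$ in absolute value. So $G_y(x)\ge0.98$ on good examples. For $|v|\le\epsilon\sqrt d$ we have $\tau(v)\le\epsilon/(2\rho)$, and we take $\epsilon=\rho/2$.

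For the second claim, draw $n=\lceil C/s^2\rceil$ independent sign vectors $r$ for each $j$. Each contributes three rows to $M$, namely $r^\top/\sqrt d$, $(A_jr)^\top/\sqrt d$ and $b_j^\top/d$. Call the three noisy outputs $X,Y,Z$. On a good example, $XY+Z$ has mean $q_j(x)-c_j$ and subexponential norm $O(1)$. By Bernstein's inequality, with probability at least $0.99$ the $K$ averages are all within $\alpha/4$ of their means. For $|v|\le\epsilon\sqrt d$ we have $\expect|Mv|^2\le3Kn\epsilon^2$. So $\tau(v)\le\frac14$ when $\epsilon=cs/\sqrt K$.
\end{proof}

\end{document}
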